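# Cancelling Low-Rank Interference with Entangled Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless senders that share a band disturb one another, because the powers of their independent signals add up at every receiver. We show that entanglement among the senders can make these signals cancel, although no sender learns anything about another's message. We study the real $K$-user Gaussian interference channel with unit direct gains and fixed power $P$, as $K$ grows. First, if the matrix of cross gains has trace norm $o(K)$, the entanglement-assisted sum capacity per user tends to the interference-free value $\frac12\log(1+P)$. When all cross gains are $O(K^{-1/2})$, this condition is also necessary. Second, on the symmetric channel with cross gain $\sqrt{\beta/K}$, entanglement raises the limiting signal-to-noise ratio from $P/(1+\beta P)$ to $P$. For a suitable cross gain it multiplies the sum capacity by a factor of order $K^{2/13}$. Third, we consider a Gaussian multiple access channel whose receiver resolves the senders and whose summed signal obeys a fixed average power limit. Its sum capacity is bounded without entanglement and linear in $K$ with it. Finally, if that limit is instead a fixed fraction of $KP$, a total of $O(\log K)$ ebits per channel use asymptotically removes its effect on the rate per user, while $o(\log K)$ ebits give no gain per user.

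## 1 Introduction

Entanglement does not change the capacity of a classical channel with one sender and one receiver [1]. Networks are different. Quek and Shor found an advantage on an interference channel built from the CHSH game [2]. Leditzky, Alhejji, Levin and Smith showed that every pseudo-telepathy game yields a multiple access channel (MAC) on which entangled senders beat the classical capacity region [3]; see also [4]. They also asked how much entanglement such gains require. Later work sharpened these separations [5] and gave general inner and outer bounds [6, 7].

In these examples the channel is designed to act as the referee of a game. Yao and Jafar report that the known gains for MACs without state do not exceed 6% [8]. They obtain exponential gains when the senders observe channel states that enter through a function modelled on the Mermin–GHZ game. Non-signaling boxes shared with the receiver help on the binary adder channel [9] and can give a factor approaching $K$ for $K$ senders [10], but such boxes need not be physical. This leaves open whether entanglement can make a large difference on the channels used to model real networks.

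We show that it can. Our channels are linear, with constant gains, additive Gaussian noise and no state. The gain appears when many senders interfere through few spatial dimensions, that is, when the matrix of cross gains is close to low rank. First, we prove that entangled senders then communicate almost as if there were no interference. For networks of many weak interferers we determine exactly when this is possible. Second, we compute the limiting assisted and unassisted sum capacities of the symmetric channel in this regime, and find that their ratio is unbounded. Third, we obtain a gain linear in the number of senders for an uplink that must protect a second receiver. Finally, we show that suppressing the disturbance at that receiver by a constant factor, at a vanishing loss of rate per user, takes order $\log K$ ebits per channel use for the whole network.

## 2 Results

### 2.1 Entanglement Removes Interference

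The $K$-user Gaussian interference channel is
$$
Y_j=X_j+\sum_{k\ne j}G_{jk}X_k+N_j,\qquad j=1,\dots,K. \tag{1}
$$
Here $G$ is a real matrix with zero diagonal that is known to all parties, and the $N_j$ are independent standard Gaussians. Every sender has power at most $P$, and receiver $j$ decodes the message of sender $j$. The channel is *symmetric* if all cross gains equal one number $g$ [11, 12].

We write $S$ for the sum capacity, and $S_{\rm ea}$ for the sum capacity when the senders share entanglement. The receivers remain classical (see Appendix A). Logarithms are natural, $\|\cdot\|_1$ is the trace norm, and
$$
C(x)=\tfrac12\log(1+x),\qquad f(x)=(x+1)\log(x+1)-x\log x .
$$

**Theorem 1.** *For every $K$, $P$ and $G$, set $u=\sqrt{1+P}\,\|G\|_1/K$. Then*
$$
C(P)-2u-f(u/4)\;\le\;\frac{S_{\rm ea}}K\;\le\;C(P).
$$

On the symmetric channel $\|G\|_1=2|g|(K-1)$. The loss per user is therefore controlled by the strength of a *single* cross link, however many users there are. By contrast, independent senders at full power produce interference of power $(K-1)g^2P$.

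The symmetric case also shows how the code works. Let $J$ be the all-ones matrix, and consider Gaussian inputs with covariance
$$
\Sigma_\lambda=P\Big(\mathbb I-\frac{1-\lambda}{K}J\Big),\qquad 0<\lambda<1. \tag{2}
$$
Each input has nearly full power, but their sum has power $\lambda KP$ in place of $KP$. Such inputs arise as the quadratures of one squeezed mode that has been split equally among the senders. This state is familiar from quantum teleportation networks and distributed sensing [13, 14].

The outcomes of a plain quadrature measurement carry no message. However, each sender's share is nearly the vacuum and has very little entropy. Measurement compression [15] then lets her confine her outcome to a short list of codewords while preserving its correlation with the other outcomes. Her message selects the list, and the entanglement selects the entry. Classically, a coordinated choice from lists can be made by a facilitator who hears from the senders [16]. Here it is made without communication, much as in the Khot–Vishnoi game [17].

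We now turn to many weak interferers of fixed total strength.

**Theorem 2.** *Fix $P,\beta>0$, and consider a sequence of channels (1) with $K\to\infty$ and $|G_{jk}|\le\sqrt{\beta/K}$.*

*(a) $S_{\rm ea}/K\to C(P)$ if and only if $\|G\|_1=o(K)$.*

*(b) If $|G_{jk}|=\sqrt{\beta/K}$ for all $j\neq k$, then $S/K\to C\big(P/(1+\beta P)\big)$.*

*In particular, the symmetric channel with $g=\sqrt{\beta/K}$ satisfies*
$$
\frac{S_{\rm ea}}K\to\frac12\log(1+P),\qquad \frac SK\to\frac12\log\Big(1+\frac P{1+\beta P}\Big).
$$

The condition in (a) holds whenever $G$ agrees off the diagonal with a matrix of rank $o(K)$ whose entries are $O(K^{-1/2})$. Part (b) is the classical benchmark. Treating interference as noise is known to be optimal when the total interference is below a threshold [18, 19]. We need it for every $\beta$, so Appendix E gives a self-contained proof.

On the symmetric channel, the limiting unassisted rate stays below $C(1/\beta)$ at every power, while the assisted rate grows without bound. At fixed power, their ratio is unbounded in $\beta$. Our bounds also hold at finite $K$. For $P=1$ and $g=K^{-11/26}$, Theorem 1 and Proposition 8 give
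$$
S_{\rm ea}=\Theta(K),\qquad S=\Theta(K^{11/13}).
$$

### 2.2 An Uplink That Has to Stay Quiet

The same mechanism works with a single receiver. Suppose that a base station resolves the $K$ senders, while a nearby protected receiver, such as a radar, hears the sum of their signals:
$$
Z_k=X_k+N_k\quad(k=1,\dots,K),\qquad \mathbb E\Big(\sum_kX_k\Big)^2\le Q. \tag{3}
$$
The base station decodes all messages from $(Z_1,\dots,Z_K)$, and each sender still has power at most $P$. The constraint in (3) is averaged over the block. Received-power constraints of this kind are a standard model of spectrum sharing [20].

**Theorem 3.** *For the MAC (3) with $K\ge2$ and $P,Q>0$,*
$$
S=K\,C\big(\min\{P,Q/K\}\big)\le\frac Q2,\qquad S_{\rm ea}\ge\frac K{24}\min\{12,P,Q\}.
$$

Classical senders must divide the budget $Q$ among themselves, even if they share randomness. Entangled senders each keep a rate that does not decay with $K$.

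### 2.3 What Does the Gain Cost in Entanglement?

Let $S_{{\rm ea},E}$ be the sum capacity when the shared state for $n$ channel uses has total dimension at most $e^{nE}$. Shared classical randomness is not counted.

**Theorem 4.** *Fix $P>0$ and $0<\lambda<1$, and consider the MAC (3) with $Q=\lambda KP$. Let $E=E(K)$, and set $\bar n=(1-\lambda)^2/(4\lambda)$. As $K\to\infty$:*

*(a) If $E\ge(\bar n+\delta)\log K$ for a fixed $\delta>0$, then $S_{{\rm ea},E}/K\to C(P)$, the value without the constraint.*

*(b) If $E=o(\log K)$, then $S_{{\rm ea},E}/K\to C(\lambda P)$, the unassisted value.*

Thus a gain of order $K$ bits costs order $\log K$ ebits. Part (b) covers arbitrary states and collective measurements over arbitrarily long blocks. Its proof is an uncertainty relation. Small fluctuations of $\sum_kX_k$ force large fluctuations of a conjugate observable, and a weakly entangled state cannot support them.

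## 3 Discussion

Entanglement can change how the capacity of a standard wireless model scales with the number of users. The required state is simple, and the gain survives imperfect distribution. Take any centered one-mode Gaussian state whose quadrature variance is $\lambda$ times that of the vacuum, and split it among the senders. On the symmetric channel of Theorem 2, this achieves the limiting rate $C\big(P/(1+\lambda\beta P)\big)$ per user (Appendix C). Each decibel of squeezing that reaches the senders therefore removes one decibel of interference.

The encoding is much harder than the state preparation. Our codes are random and use collective measurements on many modes. They also assume synchronized senders and known gains. Efficient measurements with the same effect would be of practical interest.

Several questions remain. We do not know the limiting assisted capacity when $\|G\|_1$ is of order $K$. We do not claim that $2/13$ is the largest exponent of the gain on symmetric channels. The lower bound in Theorem 4 is proved only for the MAC, and it does not determine the constant in front of $\log K$.

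## A Preliminaries

### A.1 Codes

The messages $M_1,\dots,M_K$ are independent and uniform. In a code of length $n$, the senders share a finite-valued random variable and a state on $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_K}$, both independent of the messages. Sender $k$ applies a POVM that depends on $M_k$ and on the shared randomness. It has finitely many outcomes, all in $\{x\in\mathbb R^n:|x|^2\le nP\}$, and she transmits the outcome $X_k$. For the MAC (3) we also require $\mathbb E|\sum_kX_k|^2\le nQ$.

A code has entanglement rate at most $E$ if $\sum_k\log d_k\le nE$. It is unassisted if all $d_k=1$. Rates are achievable if the average error probability can be made to vanish as $n\to\infty$.

Write $X_{-k}$ and $M_{-k}$ for the codewords and messages of the senders other than $k$. By no-signaling, $M_k$ is independent of $(X_{-k},M_{-k})$. Hence, on the channel (1),
$$
I(M_k;Y_k)\le h(X_k+N_k\mid X_{-k},M_{-k})-h(N_k)\le nC(P). \tag{4}
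$$
Together with Fano's inequality, this proves the upper bound in Theorem 1.

### A.2 Standard Inequalities

We write $H(\rho)$ for the von Neumann entropy, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathcal W$ for the quadratic Wasserstein distance. The function $f$ is increasing and concave. A bosonic mode with mean photon number at most $x$ has entropy at most $f(x)$.

For states $\rho,\sigma$ and a projector $\Pi$, the Powers–Størmer inequality [21] and the gentle measurement lemma read
$$
\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1,\qquad \|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\operatorname{tr}\rho\Pi}. \tag{5}
$$
For $\gamma=\mathcal N(0,v\mathbb I)$ and laws $\mu,\nu$ in any dimension,
$$
\mathcal W(\mu,\gamma)^2\le2v\,D(\mu\|\gamma),\qquad D(\mu*\gamma\,\|\,\nu*\gamma)\le\frac{\mathcal W(\mu,\nu)^2}{2v}. \tag{6}
$$
The first is Talagrand's inequality [22]. The second follows from the joint convexity of relative entropy.

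## B Turning a Measurement into a Code

The next proposition says that the senders can use any correlation obtained by local measurements, at a cost in rate of at most their local entropies. The first half of the proof is a form of Winter's measurement compression [15].

**Proposition 5.** *Let $\rho$ be a $K$-partite state on separable Hilbert spaces whose marginals $\rho_k$ have finite entropy. Let local POVMs with finitely many real outcomes produce $(X_1,\dots,X_K)$, with $\mathbb EX_k^2<P$. For every $\delta>0$, the rates*
$$
R_k=\max\{0,\ I(X_k;Y_k)-H(\rho_k)-4\delta\}
$$
*are achievable on the channel (1) with entanglement rate at most $\sum_kH(\rho_k)+K\delta$. The same holds for the MAC (3), with $Z_k$ in place of $Y_k$, if $\mathbb E(\sum_kX_k)^2<Q$.*

*Proof.* The senders start from $\rho^{\otimes n}$. Consider sender $k$. Put $\sigma=\rho_k^{\otimes n}$, let $\{\Lambda_x\}$ be the $n$-fold product of her POVM, and set
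$$
p(x)=\operatorname{tr}\sigma\Lambda_x,\qquad \omega_x=\sqrt\sigma\Lambda_x\sqrt\sigma/p(x).
$$
The states $\omega_x$ have average $\sigma$. Let $\Pi_k$ be a typical projector of $\sigma$, with rank at most $e^{n(H(\rho_k)+\delta)}$ and $\operatorname{tr}\sigma\Pi_k\to1$.

Draw a list $x(1),\dots,x(L)$ independently from $p$, where $L=\lceil e^{n(H(\rho_k)+2\delta)}\rceil$. Put $\hat\omega=\frac1L\sum_\ell\omega_{x(\ell)}$. Independence gives $\mathbb E\|\hat\omega-\sigma\|_2^2\le1/L$, so
$$
\mathbb E\|\Pi_k(\hat\omega-\sigma)\Pi_k\|_1\le\sqrt{\operatorname{rank}\Pi_k/L}\to0 .
$$
Gentle measurement then yields $\mathbb E\|\hat\omega-\sigma\|_1\to0$.

The positive operators $\omega_{x(\ell)}/L$ sum to $\hat\omega$. Hence there is a POVM $\{F_\ell\}$ with $\sqrt{\hat\omega}F_\ell\sqrt{\hat\omega}=\omega_{x(\ell)}/L$, namely the square-root measurement, completed arbitrarily on $\ker\hat\omega$. Write
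$$
\sqrt\sigma F_\ell\sqrt\sigma-\sqrt{\hat\omega}F_\ell\sqrt{\hat\omega}=(\sqrt\sigma-\sqrt{\hat\omega})F_\ell\sqrt\sigma+\sqrt{\hat\omega}F_\ell(\sqrt\sigma-\sqrt{\hat\omega}).
$$
By Cauchy–Schwarz, the trace norms of these operators sum to at most $2\|\sqrt\sigma-\sqrt{\hat\omega}\|_2$.

Let $\bar\Lambda_x=\mathbb E\sum_{\ell:\,x(\ell)=x}F_\ell$ be the POVM averaged over the list. Since $\mathbb E\sum_{\ell:\,x(\ell)=x}\omega_x/L=\sqrt\sigma\Lambda_x\sqrt\sigma$, inequality (5) gives
$$
\sum_x\|\sqrt\sigma(\bar\Lambda_x-\Lambda_x)\sqrt\sigma\|_1\le2\,\mathbb E\|\hat\omega-\sigma\|_1^{1/2}\to0. \tag{7}
$$
The left side is the trace distance between the two joint states of the outcome and a system purifying $\sigma$. We may take this system to contain the shares of all other senders.

Now draw an independent list for every sender and every message. To send a message, a sender measures the POVM of its list and transmits $x(\ell)$. Fix the messages and average over all lists. The senders then apply the product of their averaged POVMs. Using (7) for one sender at a time, the transmitted words are within $o(1)$ in total variation of $n$ independent copies of $(X_1,\dots,X_K)$.

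Receiver $k$ looks for the unique message whose list contains a word with information density at least $n(I(X_k;Y_k)-\delta)$ with his output. If $R_k=0$ there is nothing to decode. The transmitted word passes this test with probability $1-o(1)$. The lists of the other messages are independent of the output, and the law of the output is within $o(1)$ of the ideal one. So one of their words passes with probability at most
$$
e^{nR_k}L\,e^{-n(I(X_k;Y_k)-\delta)}+o(1)=o(1).
$$

Words with $|x|^2>nP$ occur with probability $o(1)$, and we replace them by $0$. For the MAC, the variable $|\sum_kX_k|^2/n$ is bounded, and it exceeds some $Q'<Q$ only with probability $o(1)$. Fix lists for which all these probabilities, averaged over the messages, are $o(1)$. Finally, project the state onto $\bigotimes_k\Pi_k$, normalize it, and compress the POVMs. By (5), this changes every probability by $o(1)$, and it gives the stated dimensions. ∎

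## C Codes from Gaussian States

**Proposition 6.** *Let $\Sigma$ be positive definite with $\Sigma_{kk}\le P$. Let $X\sim\mathcal N(0,\Sigma)$ and $n_k=\big(\Sigma_{kk}(\Sigma^{-1})_{kk}-1\big)/4$. On the channel (1), every sum rate below*
$$
\sum_k\big[I(X_k;Y_k)-f(n_k)\big]
$$
*is achievable at any entanglement rate above $\sum_kf(n_k)$. The same holds for the MAC (3), with $Z_k$ in place of $Y_k$, if $\sum_{j,k}\Sigma_{jk}\le Q$.*

*Proof.* Scaling $\Sigma$ down slightly makes the constraints strict and leaves each $n_k$ unchanged. Let the wave function of the shared state be the square root of the density of $X$. Position measurements then produce $X$.

The position $\hat x$ and momentum $\hat p=-i\partial_x$ of mode $k$ satisfy $\langle\hat x^2\rangle=\Sigma_{kk}$ and $\langle\hat p^2\rangle=(\Sigma^{-1})_{kk}/4$. Put $\nu=\sqrt{1+4n_k}$ and $v=\Sigma_{kk}/\nu$. The number operator $\hat x^2/(4v)+v\hat p^2-\frac12$ has mean $(\nu-1)/2\le n_k$. Hence $H(\rho_k)\le f(n_k)$.

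Round the positions to finite grids and apply Proposition 5. As the grids become finer and wider, the rounded inputs converge to $X$ in $L^2$. The claim follows because mutual information is lower semicontinuous under weak convergence. ∎

*Proof of Theorem 1.* Let $|G|=(G^TG)^{1/2}$, and choose
$$
\Sigma=P\big(\mathbb I+\sqrt{1+P}\,|G|\big)^{-1}\preceq P\,\mathbb I .
$$
The numbers $P(\Sigma^{-1})_{kk}$ have average $1+u$. Since $1/(\Sigma^{-1})_{kk}\le\Sigma_{kk}\le P$, concavity gives
$$
\frac1K\sum_kf(n_k)\le f(u/4),\qquad \frac1K\sum_k\log\Sigma_{kk}\ge\log\frac P{1+u}.
$$
Moreover,
$$
\operatorname{tr}G\Sigma G^T\le\frac{P\|G\|_1}{\sqrt{1+P}}\le Ku,\qquad |\operatorname{tr}G\Sigma|\le P\|G\|_1\le PKu .
$$
Set $\alpha=P/(1+P)$ and $m_k=\mathbb E(X_k-\alpha Y_k)^2$. Expanding the square gives
$$
\frac1K\sum_km_k\le(1-\alpha)^2P+\alpha^2+\alpha^2u+2\alpha(1-\alpha)Pu\le\alpha(1+3u).
$$
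Now $I(X_k;Y_k)\ge\frac12\log(\Sigma_{kk}/m_k)$. The average of these mutual informations is therefore at least
$$
C(P)-\tfrac12\log\big[(1+u)(1+3u)\big]\ge C(P)-2u .
$$
Proposition 6 and (4) complete the proof. ∎

For the covariance (2), a direct computation gives
$$
\sum_{j,k}\Sigma_{jk}=\lambda KP,\qquad n_k=\frac{(1-\lambda)^2(K-1)}{4\lambda K^2}. \tag{8}
$$

*Proof of Theorem 3.* In an unassisted code, the codewords are independent given the shared randomness $\Omega$. Hence
$$
\sum_k\mathbb E\operatorname{tr}\operatorname{Cov}(X_k|\Omega)=\mathbb E\operatorname{tr}\operatorname{Cov}\Big(\sum_kX_k\,\Big|\,\Omega\Big)\le nQ .
$$
The Gaussian maximum-entropy bound gives $I(X;Z|\Omega)\le nK\,C(\min\{P,Q/K\})$. Independent Gaussian codebooks achieve this value.

For the assisted bound, first let $P=Q=12$ and take $\lambda=1/K$ in (2). Then $\Sigma_{kk}\ge9$ and $n_k\le1/4$. Proposition 6 gives the rate $C(9)-f(1/4)>1/2$ per sender. In general, use this code for a fraction $\min\{12,P,Q\}/12$ of the block, and send zeros otherwise. ∎

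*Proof of Theorem 4(a).* By (8), $\sum_kf(n_k)\le Kf(\bar n/K)=\bar n\log K+O(1)$. Also $I(X_k;Z_k)=C(\Sigma_{kk})\to C(P)$. Proposition 6 gives achievability, and $I(X;Z)\le nKC(P)$ gives the converse. ∎

*Remark.* Proposition 5 also applies to mixed states. Split a centered one-mode Gaussian state with mean photon number $m$ and relative quadrature variance $\lambda$ on a balanced $K$-port beam splitter. Each share has entropy at most $f(m/K)\to0$, and the rescaled quadratures have covariance (2). On the symmetric channel with $g^2=\beta/K$, the interference has power tending to $\lambda\beta P$, and its covariance with $X_k$ tends to zero. The rate per user thus tends to $C\big(P/(1+\lambda\beta P)\big)$. Uniform loss with transmissivity $\eta$ replaces $\lambda$ by $1-\eta+\eta\lambda$.

## D Necessity of the Trace Norm Condition

Theorem 1 proves one direction of Theorem 2(a). The following proposition proves the other.

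**Proposition 7.** *For all $P,\beta,c>0$ there is an $\varepsilon_0>0$ such that the following holds for all large $K$. If $|G_{jk}|\le\sqrt{\beta/K}$ and $\|G\|_1\ge cK$, then $S_{\rm ea}/K\le C(P)-\varepsilon_0$.*

The idea is that senders operating near $C(P)$ look like white noise in almost all directions, so they cannot cancel in a constant fraction of them. We use transport inequalities in the manner of [23].

*Proof.* Assume $\beta\ge1$ without loss of generality. Implied constants depend only on $P$.

*Choosing a submatrix.* Split the users at random into a set $A$ of size $\lfloor K/(4\beta)\rfloor$ and its complement $B$. The block $F=G_{BA}$, padded with zeros, has expectation $\frac{|A||B|}{K(K-1)}G$. So we can fix a split with $\|F\|_1\ge2aK$, where $a=a(\beta,c)>0$. Every row of $F$ has squared norm at most $1/4$.

Let $r(L)$ be the number of singular values of $F$ above $L$. Then $\int_0^\infty2L\,r(L)\,dL=\|F\|_2^2\le K$. For any $\eta>0$ there is therefore an $L\in[1/a,e^{1/\eta}/a]$ with $L^2r(L)\le\eta K$. Let $\Pi$ project onto the corresponding $r=r(L)$ right singular vectors, and put $F'=F(\mathbb I-\Pi)$. We have $\|F\Pi\|_1\le\|F\|_2^2/L\le aK$. Thus the squared row norms $b_j$ of $F'$ satisfy
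$$
\sum_{j\in B}b_j\ge\|F'\|_1^2/K\ge a^2K. \tag{9}
$$

*The senders in $A$ look Gaussian.* Consider a code with $\sum_kI(M_k;Y_k)\ge nK(C(P)-\varepsilon)$. Put $U=(X_B,M_B)$ and $X'=X_A+N'$, where $N'$ is fresh standard Gaussian noise. By (4) and the chain rule,
$$
h(X'|U)\ge\frac{n|A|}2\log2\pi e(1+P)-nK\varepsilon .
$$
So the law of $X'$ given $U$ has average relative entropy at most $nK\varepsilon$ from $\mathcal N(0,(1+P)\mathbb I)$. By (6),
$$
\mathbb E|\Pi X_A|^2\le\mathbb E|\Pi X'|^2=O\big(n(r+K\varepsilon)\big).
$$

For $0<\sigma<1$, let $T=\Pi(X_A+\sigma N')$. Since $\Pi N'$ is independent of $(\mathbb I-\Pi)N'$,
$$
I\big((\mathbb I-\Pi)X';T\mid U\big)\le I(X_A;T)\le\mathbb E|\Pi X_A|^2/(2\sigma^2).
$$
Conditioning on $T$ raises the average relative entropy of $(\mathbb I-\Pi)X'$ by exactly the left side. Applying (6) conditionally on $(U,T)$, we can write $(\mathbb I-\Pi)X'=\Gamma+\Delta$. Here $\Gamma$ is white Gaussian noise of variance $1+P$ on the range of $\mathbb I-\Pi$, independent of $(U,T)$, and $\mathbb E|\Delta|^2=O(n(r+K\varepsilon)/\sigma^2)$.

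Put $e_j=\mathbb E|(F'\Delta)_j|^2/n$. The operator norm of $F'$ is at most $L$, so
$$
\sum_{j\in B}e_j=O(K\theta),\qquad\theta=(\eta+L^2\varepsilon)/\sigma^2. \tag{10}
$$

*The receivers in $B$ lose rate.* Fix $j\in B$. Realize its noise as $N_j=(F'N')_j+\sigma(F\Pi N')_j+N''$, where $N''$ is independent white Gaussian noise of variance at least $3/4$. Subtracting from $Y_j$ a function of $(X_{B\setminus j},T)$ leaves $X_j+V$, where
$$
V=(F'\Gamma)_j+N''+(F'\Delta)_j .
$$
The first two terms form white Gaussian noise independent of $(U,T)$. Its variance $v_j$ lies between $1+Pb_j-\sigma^2/4$ and $1+Pb_j$.

The message $M_j$ is independent of $(X_{B\setminus j},T)$. Hence $I(M_j;Y_j)\le h(X_j+V)-h(V|U,T)$. The first entropy is at most $\frac n2\log2\pi e(\sqrt{P+v_j}+\sqrt{e_j})^2$. The second equals
$$
\frac n2\log2\pi v_j+\frac{\mathbb E|V|^2}{2v_j}-\mathbb E\,D\big(P_{V|U,T}\,\|\,\mathcal N(0,v_j\mathbb I)\big).
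$$
Here $\mathbb E|V|^2\ge n(v_j-2\sqrt{v_je_j})$, and the last expectation is at most $ne_j$ by (6). For some $\kappa=\kappa(P)>0$ we obtain
$$
\frac1nI(M_j;Y_j)\le C(P/v_j)+O(e_j+\sqrt{e_j})\le C(P)-\kappa b_j+O(\sigma^2+e_j+\sqrt{e_j}).
$$

Sum over $B$ using (9) and (10), and use (4) on $A$. This gives
$$
\varepsilon\ge\kappa a^2-O(\sigma^2+\theta+\sqrt\theta).
$$
Choose $\sigma$ small, and then $\eta$ small. Since $L\le e^{1/\eta}/a$, the inequality fails for all $\varepsilon$ below some $\varepsilon_0(P,\beta,c)>0$. Fano's inequality completes the proof. ∎

## E The Unassisted Benchmark

**Proposition 8.** *Suppose that all off-diagonal entries of $G$ are $\pm g$, with $g>0$. Put $\beta=Kg^2$ and $\eta=Kg^3P^{3/2}$. If $\eta\le1$, then*
$$
0\le\frac SK-C\Big(\frac P{1+\beta P}\Big)\le27\,\eta^{4/7}.
$$

This implies Theorem 2(b). To prove it, we reveal a very noisy copy of each codeword, as in stochastic localization [24, 25]. Lindeberg's replacement method then shows that the remaining interference is nearly Gaussian, uniformly in $n$.

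*Proof.* The lower bound is achieved by Gaussian codebooks, treating interference as noise. For the upper bound, fix the best value of the shared randomness, so that the $X_k$ are independent. Set
$$
\varepsilon=\eta^{4/7},\qquad\tau=\varepsilon/P,\qquad\zeta=\sqrt{P/\tau},\qquad s=2g^2 .
$$
Then $P\le\zeta$, $g^2P\le\varepsilon$, $g^2\zeta\le1$ and $Kg^3\zeta^{3/2}=\varepsilon$.

*Side information.* For one codeword $X$, let $O_t=tX+B_t$, where $B_t$ is an independent Brownian motion. The value $O_t$ is a sufficient statistic for the path up to time $t$. Let $a_t$ and $\Sigma_t$ be the conditional mean and covariance of $X$ given $O_t$, and put $m(t)=\mathbb E\operatorname{tr}\Sigma_t$.

Comparison with the best linear estimator gives $m(t+h)\le\mathbb E\operatorname{tr}\Sigma_t(\mathbb I+h\Sigma_t)^{-1}$. Hence $-m'(t)\ge\mathbb E\|\Sigma_t\|_2^2$ almost everywhere, and $\int_0^\infty\mathbb E\|\Sigma_t\|_2^2\,dt\le nP$.

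Choose $t$ uniformly in $[0,\tau]$, and let $W=(t,O_t)$. Then $I(X;W)\le n\varepsilon/2$. Write $\Sigma=\Sigma_t$, $\Sigma'=\Sigma_{t+s}$ and $d=a_{t+s}-a_t$. Averaging over $t$ gives
$$
\mathbb E\|\Sigma\|_2^2\le n\zeta^2,\qquad\mathbb E\|\Sigma'\|_2^2\le n\zeta^2,\qquad\mathbb E|d|^2=\mathbb E[m(t)-m(t+s)]\le sn\zeta^2. \tag{11}
$$

Let $A=\zeta\mathbb I+\Sigma$ and $A'=\zeta\mathbb I+\Sigma'$, and let $\lambda_i$ be the eigenvalues of $A^{-1}A'$. Since $\mathbb E[\Sigma'|W]\preceq\Sigma$,
$$
\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\le\mathbb E\log\frac{\det A}{\det A'}\le\frac1\tau\int_0^s\mathbb E\log\det(\mathbb I+\Sigma_t/\zeta)\,dt\le sn\zeta .
$$
The matrix $D=(A+A')^{-1/2}(A'-A)(A+A')^{-1/2}$ has eigenvalues $\frac{\lambda_i-1}{\lambda_i+1}$. Also
$$
\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2\ge\frac12\Big(\frac{\lambda-1}{\lambda+1}\Big)^2 .
$$
Thus $\mathbb E\|D\|_2^2\le2sn\zeta$. Hölder's inequality gives $\|\Sigma'-\Sigma\|_1\le\|A+A'\|_2\|D\|_2$. By (11), this has expectation at most $8ng\zeta^{3/2}$.

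Put $\tilde X=X-a_t$. Its second-moment matrix given $(W,O_{t+s})$ is $\Sigma'+dd^T$. The quantity $\Delta=\mathbb E[\,\|\Sigma'+dd^T-\Sigma\|_1\mid W]$ therefore satisfies
$$
\mathbb E\Delta\le10\,ng\zeta^{3/2}. \tag{12}
$$

*Replacement.* Construct such a $W_k$ independently for every sender, and condition on all of them. Let $\Xi_k\sim\mathcal N(0,\Sigma_k)$ and $N_0\sim\mathcal N(0,\mathbb I/2)$ be independent. Fix a receiver $j$, and set
$$
V=N_0+\sum_kG_{jk}\tilde X_k,\qquad V^*=N_0+\sum_kG_{jk}\Xi_k .
$$
Let $\phi$ be smooth with $1$-Lipschitz gradient. We replace $\tilde X_k$ by $\Xi_k$ for one $k$ at a time. In a given step, drop the index, write $c=\pm g$ for the coefficient, and let $R$ be the sum of the other senders' terms.

Gaussian integration by parts gives
$$
q(z):=\mathbb E\operatorname{tr}\Sigma\nabla^2\phi(z+N_0)=2\,\mathbb E\langle\Sigma N_0,\nabla\phi(z+N_0)\rangle,
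$$
so $q$ is $\sqrt2\|\Sigma\|_2$-Lipschitz. Taylor's formula and the heat equation give
$$
\begin{aligned}
\mathbb E\phi(R+N_0+c\tilde X)-\mathbb E\phi(R+N_0)&=g^2\int_0^1(1-u)\,\mathbb E\langle\tilde X,\nabla^2\phi(R+N_0+uc\tilde X)\tilde X\rangle\,du,\\
\mathbb E\phi(R+N_0+c\,\Xi)-\mathbb E\phi(R+N_0)&=\frac{g^2}2\int_0^1\mathbb E\,q(R+\sqrt u\,c\,\Xi)\,du .
\end{aligned}
$$

The vector $N_0+uc\tilde X$ observes $X$ at signal-to-noise ratio at most $s$. It is thus a degraded version of $O_{t+s}-O_t$. By convexity, the second-moment matrix of $\tilde X$ given this vector is on average within $\Delta$ of $\Sigma$ in trace norm. So the expectation in the first integral is within $\Delta$ of $\mathbb E\,q(R+uc\tilde X)$.

Comparing both right sides with $\frac{g^2}2\mathbb Eq(R)$, we see that one replacement changes $\mathbb E\phi$ by at most
$$
\frac{g^2}2\Big(\Delta+2\sqrt2\,g\|\Sigma\|_2\sqrt{\operatorname{tr}\Sigma}\Big).
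$$
This bound does not depend on $\phi$. By (11) and (12), its average over the side information is at most $6.5\,ng^3\zeta^{3/2}$. Summing over $k$ gives
$$
\mathbb E_W\sup_\phi\big|\mathbb E\phi(V^*)-\mathbb E\phi(V)\big|\le6.5\,n\varepsilon. \tag{13}
$$

*From test functions to entropy.* The squared Wasserstein distance is at most four times the supremum in (13) [26]. Here is a short proof. An optimal coupling $(x,y)$ has $y\in\partial\psi(x)$ for a convex function $\psi$. The Moreau envelope $e(z)=\min_w[\psi(w)+|z-w|^2/2]$ is convex, has $1$-Lipschitz gradient, and satisfies $\nabla e(x+y)=y$. So $\phi(w)=e(2w)/2-|w|^2/2$ has $1$-Lipschitz gradient, equal to $(y-x)/2$ at the midpoint $(x+y)/2$. Expanding about the midpoint gives $\phi(y)-\phi(x)\ge|y-x|^2/4$. Mollifying $\phi$ proves the claim.

Now add the other half of the channel noise to $V$ and $V^*$. By (6), their relative entropy becomes at most $26n\varepsilon$ on average. They have the same mean and covariance, so this relative entropy equals the difference of their entropies. Put $\bar\Sigma=\frac1K\sum_k\Sigma_k$ and $\Gamma_j=\beta\bar\Sigma-g^2\Sigma_j$. Then
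$$
h(Y_j-X_j\mid W_1,\dots,W_K)\ge\tfrac12\mathbb E\log\det2\pi e(\mathbb I+\Gamma_j)-26n\varepsilon .
$$

*Rates.* Give the side information to receiver $j$, and bound the conditional entropy of $Y_j$ by its Gaussian value. This yields
$$
I(X_j;Y_j)\le\frac12\mathbb E\log\frac{\det(\mathbb I+\Gamma_j+\Sigma_j)}{\det(\mathbb I+\Gamma_j)}+26.5\,n\varepsilon .
$$
For the denominator, use $\log\det(\mathbb I+\Gamma_j)\ge\log\det(\mathbb I+\beta\bar\Sigma)-g^2\operatorname{tr}\Sigma_j$. Averaging over $j$ and using the concavity of $\log\det$ gives
$$
\frac1K\sum_jI(X_j;Y_j)\le\frac12\mathbb E\log\frac{\det(\mathbb I+(\beta+1)\bar\Sigma)}{\det(\mathbb I+\beta\bar\Sigma)}+27n\varepsilon .
$$
The function $x\mapsto C(x/(1+\beta x))$ is concave and increasing, and $\mathbb E\operatorname{tr}\bar\Sigma\le nP$. Jensen's and Fano's inequalities finish the proof. ∎

## F Limited Entanglement

We first measure the codewords weakly. If there is little entanglement, then at some stage these measurements consume it only slowly. At that stage we construct local observables that are conjugate to the codewords and nearly uncorrelated with one another. The uncertainty principle then bounds the remaining variance of the codewords.

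*Proof of Theorem 4(b).* The lower bound follows from Theorem 3. For the upper bound, fix $\tau>0$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $n$ and in the code. We condition on the shared randomness throughout, and expectations include an average over it.

Drawing $M_k$ and then measuring is a single POVM on sender $k$'s system. Dilate it using a pure local ancilla, and purify the shared state with an extra system. We obtain a pure state on finite-dimensional spaces with $H(\rho_k)\le\log d_k$. The coordinates $X_{k1},\dots,X_{kn}$ of the codeword are now commuting observables on system $k$.

*Weak measurements.* Let $\gamma_t(\cdot|x)$ be the density of $\mathcal N(tx,t\mathbb I)$. Let every sender apply the instrument with Kraus operators $\gamma_t(w|X_k)^{1/2}$. The joint outcome $W$ is distributed as $tX+B_t$, with $B_t$ a Brownian motion. The state given $W$ is pure, and in it $X$ has its classical conditional law. Measuring with strength $t$ and then $s$ produces the same ensemble of states as measuring with strength $t+s$. Local measurements do not increase the entanglement of a pure state on average. So the mean entropy $e_k(t)$ of system $k$ is nonincreasing.

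Given $W$, let $p_a$ and $|a\rangle$ be the eigenvalues and eigenvectors of the state of system $k$. Put $\tilde X_{ki}=X_{ki}-\langle X_{ki}\rangle$ and $\omega_{ab}=|\log(p_a/p_b)|\in[0,\infty]$. If $p_a=p_b=0$, set $\omega_{ab}=0$. Define measures on $[0,\infty]$ by
$$
\mu_k=\mathbb E\sum_{i,a,b}\frac{p_a+p_b}2\,|\langle a|\tilde X_{ki}|b\rangle|^2\,\delta_{\omega_{ab}},\qquad\mu=\sum_k\mu_k .
$$
The total mass of $\mu$ is $\sum_k\mathbb E\operatorname{tr}\operatorname{Cov}(X_k|W)$.

Suppose that sender $k$ measures further with strength $s$, and write her outcome as $\sqrt s\,z$. The state $\sigma$ of all other systems becomes
$$
\sigma_z=\sigma+\sqrt s\sum_iz_i\Delta_i+O(s).
$$
It has the same support as $\sigma$, and in the Schmidt basis $(\Delta_i)_{ab}=\sqrt{p_ap_b}\,\langle b|\tilde X_{ki}|a\rangle$. The entanglement drops on average by $\mathbb E_zD(\sigma_z\|\sigma)$. For fixed $z$,
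$$
D(\sigma_z\|\sigma)=\frac s2\sum_{a,b}\Big|\sum_iz_i(\Delta_i)_{ab}\Big|^2\,\frac{\log p_a-\log p_b}{p_a-p_b}+o(s).
$$
As $s\to0$, the density of $z$ tends pointwise to the standard Gaussian density. Moreover,
$$
p_ap_b\,\frac{\log p_a-\log p_b}{p_a-p_b}=\frac{p_a+p_b}2\cdot\frac{\omega_{ab}}{\sinh\omega_{ab}} .
$$
The other senders' measurements can only lower $e_k$ further. Fatou's lemma therefore gives $-e_k'(t)\ge\frac12\int\frac\omega{\sinh\omega}\,d\mu_k$ for almost every $t$. Since $\sum_ke_k(0)\le nE$, we can fix $t\in[0,\tau]$ such that
$$
\int\frac\omega{\sinh\omega}\,d\mu\le\frac{2nE}\tau=o(n\log K). \tag{14}
$$

Set $\omega_0=\frac12\log K$, and define
$$
v_k=\mu_k(\omega>\omega_0),\qquad c_k=\int_{\omega>\omega_0}\operatorname{sech}^2(\omega/2)\,d\mu_k,\qquad v=\sum_kv_k,\qquad c=\sum_kc_k .
$$
The function $\omega/\sinh\omega$ is decreasing, and $\operatorname{sech}^2(\omega/2)\le2/\sinh\omega$. So (14) implies
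$$
\mu(\omega\le\omega_0)=o(n\sqrt K),\qquad c=o(n). \tag{15}
$$

*Conjugate observables.* Define Hermitian operators $F_{ki}$ on system $k$ by
$$
\langle a|F_{ki}|b\rangle=\mathrm i\,\operatorname{sgn}(p_b-p_a)\,\langle a|\tilde X_{ki}|b\rangle\quad\text{if }\omega_{ab}>\omega_0,
$$
with all other entries zero. For $n$-tuples of operators, use the semi-inner product $(A,B)=\mathbb E\sum_i\langle A_i^\dagger B_i\rangle$ and its seminorm $\|\cdot\|$. The definitions give
$$
\|F_k\|^2=v_k,\qquad\operatorname{Im}(\tilde X_k,F_k)=\int_{\omega>\omega_0}\tanh(\omega/2)\,d\mu_k\ge(1-o(1))\,v_k. \tag{16}
$$

If $T$ is a Hermitian operator on the other systems, then $\langle F_{ki}\otimes T\rangle=\sum_{a,b}\sqrt{p_ap_b}\,(F_{ki})_{ab}T_{ab}$. Now $\sqrt{p_ap_b}=\frac{p_a+p_b}2\operatorname{sech}(\omega_{ab}/2)$. Cauchy–Schwarz thus gives $|(F_k,T)|\le\sqrt{c_k}\,\|T\|$ for every tuple $T$ of such operators. With $F=\sum_kF_k$, it follows that
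$$
\|F\|^2=v+\sum_k(F_k,F-F_k)\le v+\sqrt{Kc}\,\|F\|+\sqrt{cv}.
$$
Hence $\|F\|\le\sqrt v+2\sqrt{Kc}=\sqrt v+o(\sqrt{nK})$.

*Uncertainty.* Let $\tilde X=\sum_k\tilde X_k$. The constraint in (3) gives $\|\tilde X\|^2\le n\lambda KP$. Observables of different senders commute, so only the terms in (16) contribute to $\operatorname{Im}(\tilde X,F)$. Therefore
$$
(1-o(1))\,v\le\|\tilde X\|\,\|F\|\le\sqrt{n\lambda KP}\,\big(\sqrt v+o(\sqrt{nK})\big),
$$
which gives $v\le nK(\lambda P+o(1))$. By (15), the total mass of $\mu$ obeys the same bound. The Gaussian maximum-entropy bound now yields
$$
I(X;Z)\le I(X;W)+I(X;Z|W)\le nK\Big(\frac{\tau P}2+C(\lambda P)+o(1)\Big).
$$
Apply Fano's inequality, let $K\to\infty$, and then let $\tau\to0$. ∎
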